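# Two-mode Networks: A Universally Efficient Release under Weak Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees of a two-mode network are often published so that analysts can relate them to attributes of the actors that the curator does not hold. We determine exactly how much a private mechanism can offer these analysts in the bipartite β-model. Under weak edge differential privacy, one release is best for all of them. It consists of the actor degrees with non-negative Laplace noise, together with perturbed event degrees and a perturbed cross-table of true against noisy degrees. As the number of actors grows, the output of any other weakly private mechanism can be simulated from this release, locally around every parameter value of every smooth model. A clipped version also attains the optimal error exponent for testing. Under standard edge differential privacy we obtain the exact bounds as well, and show that no single release attains them all. Finally, for detecting a covariate effect under strong privacy, the fraction of information that survives weak privacy is of the order of the square root of the fraction that survives standard privacy.

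**Keywords:** Asymptotic efficiency, Comparison of experiments, Differential privacy, Two-mode network, Universal optimality

## 1. Introduction

A two-mode network records which actors take part in which events. The edges are often confidential, while the degrees are of wide interest. One analyst may want to relate the number of boards on which directors sit to their education, and another to relate it to their later careers. The curator of the network holds neither attribute and cannot foresee either question. The practical problem is to choose one private release that serves all such analyses.

For the β-model, Karwa and Slavković (2016) studied inference from degrees with symmetric Laplace noise, and Chang et al. (2024) from randomly flipped edges. Mandal and Nandy (2026) obtained minimax rates. For two-mode networks, Wang, Yan, Jiang and Leng (2022) introduced weak edge differential privacy, which permits non-negative noise. They proved asymptotic normality of two estimators when the two modes have comparable sizes, and noted that efficient estimation would require the intractable likelihood of the noisy degrees. Related one-sided notions appear in Mangat (1994), Kotsogiannis et al. (2020) and Takagi et al. (2021). These works leave open whether noisy degrees are the right thing to release, and how much weak privacy gains statistically.

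Releases that are optimal for every user are rare. Ghosh et al. (2012) found one for a single count and monotone losses, and Brenner and Nissim (2014) showed that none exists for histograms. When each record is randomized separately, optimal channels and efficiency bounds are known (Kairouz et al., 2016; Steinberger, 2024). A curator can do more than this, since the output may depend on all actors jointly. For a curator and an analyst who hold different variables, the results we know give rates for particular problems (McGregor et al., 2010; Chakraborty et al., 2025). With a communication constraint in place of privacy, this is the multiterminal inference problem of Ahlswede and Csiszár (1986), for which no general solution is known to us; see Han and Amari (1998).

We solve the private version of this problem. There are three contributions.

First, we bound the Fisher information of an arbitrary private mechanism by an explicit single-actor quantity. The bound holds for every network size and every strength of association.

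Second, we show that under weak privacy one release attains the bound in all models at once. It asymptotically dominates every other mechanism in the sense of Le Cam, and so is optimal for all local decision problems. We also find the optimal exponent for testing fixed hypotheses.

Third, we compare the two notions of privacy. Under standard privacy the exact bound is the value of a finite linear program whose solution depends on the analysis. If degrees have standard deviation $\sigma$ and $1\le\sigma\le1/\epsilon$, the best efficiency for detecting a covariate effect is of order $(\epsilon\sigma)^2$ under standard privacy and $\epsilon\sigma$ under weak privacy.

The attaining procedures follow the pattern of Han (1987), Zhang and Berger (1988) and Han and Amari (1998). What is new is the matching converse over all mechanisms, and the universality that follows from it. Our proofs borrow the description of private channels by a polytope (Kairouz et al., 2016; Schmutte and Yoder, 2022), telescoping in the style of Csiszár and Körner (1978), and the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

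Section 2 describes the model. Section 3 presents the release and its optimality. Section 4 compares the two notions of privacy, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A two-mode network model with outside attributes

There are $m$ events and $n$ actors. Actor $j$ has an affiliation vector $X_j\in\{0,1\}^m$, a degree $b_j=\sum_iX_{ij}$, a parameter $\beta_j$ and a categorical attribute $W_j$. We code $W_j$ as one of the vectors $0,e_1,\dots,e_r\in\mathbb R^r$, so that every function of $W_j$ is affine. The pairs $(\beta_j,W_j)$ are i.i.d. with an arbitrary law. Given these pairs, the edges are independent with

$$\mathbb P(X_{ij}=1)=\frac{e^{\alpha_i+\beta_j}}{1+e^{\alpha_i+\beta_j}}.$$

Integrating out $\beta_j$ shows that $(X_j,W_j)$ has a law of the form

$$P(x,w)=e^{\alpha^\top x}\,\gamma\Big(\sum_ix_i,\;w\Big),\qquad\gamma>0. \tag{1}$$

Let $\mathcal P$ be the family of all such laws, as in Tjur (1982). Under each of them, $W_j$ is independent of $X_j$ given $b_j$. Also, $X_j$ given $b_j$ is a vector of independent Bernoulli variables conditioned on its sum.

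A *model* is any twice continuously differentiable map $\vartheta\mapsto P_\vartheta\in\mathcal P$ on an open subset of $\mathbb R^k$. The parameter may include the event parameters, regression coefficients and nuisance parameters, and the model may be all of $\mathcal P$.

At a given $\vartheta_0$, let $p_b=\mathbb P(b_j=b)$. Let $K_b$ be the law of $W_j$ given $b_j=b$, with mean $\kappa_b$ and covariance $\Sigma_b\succ0$, and let $\dot\kappa_b$ be the $r\times k$ derivative of $\kappa_b$ in $\vartheta$. Write $P^X$ for the law of $X_j$, $g(x)$ for its score and $I_X$ for its Fisher information. By (1), $g(x)$ is a linear function of $x$ plus a function of the degree.

The curator sees only $X=(X_1,\dots,X_n)$ and publishes $S\sim Q(\cdot\mid X)$, with values in a Polish space. The analyst sees $S$ and $W=(W_1,\dots,W_n)$.

## 3. Differentially private release

### 3.1 Differential privacy

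**Definition 1.** A mechanism $Q$ is *$(\epsilon,\delta)$-private in the weak sense* if

$$Q(A\mid X)\le e^\epsilon Q(A\mid X')+\delta$$

for all events $A$ whenever $X'$ is obtained from $X$ by deleting an edge. It is private in the *standard sense* if this also holds when an edge is added. We write $\epsilon$-private when $\delta=0$. A sequence of mechanisms is *asymptotically $\epsilon$-private* if its $n$th member is $(\epsilon_n,\delta_n)$-private with $(\epsilon_n,\delta_n)\to(\epsilon,0)$.

Weak $\epsilon$-privacy is condition (ii) in Definition 1 of Wang et al. (2022), imposed at every graph. Indeed, that condition asks that the indistinguishable neighbors of $X$ share no edge, and the only neighbor lacking an edge $e$ of $X$ is $X-e$. Our upper bounds therefore cover their definition for every choice of its size parameter.

A *channel* $V(y\mid b)$ randomizes a single degree $b\in\{0,\dots,m\}$ into finitely many outputs. In the weak case, let $\mathcal V$ be the set of channels with $V(y\mid b+1)\le e^\epsilon V(y\mid b)$ for all $y$ and $b<m$. In the standard case, require also $V(y\mid b)\le e^\epsilon V(y\mid b+1)$. With $\epsilon>0$ and $\lambda=e^{-\epsilon}$, the *non-negative Laplace channel* $V^*$ is

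$$Y=\min(b+Z,m),\qquad\mathbb P(Z=z)=(1-\lambda)\lambda^z,\quad z=0,1,\dots$$

Write $\pi^y$ for the posterior law of $b\sim p$ given $Y=y$, and $\mathbb E_V$ for expectation when the channel is $V$.

For a law $\pi$ on $\{0,\dots,m\}$, put $\ell_b=\pi_b/p_b$ and

$$v(\pi)=\sum_{b<m}(\ell_{b+1}-e^\epsilon\ell_b)_+ .$$

In the standard case, add the terms $(\ell_b-e^\epsilon\ell_{b+1})_+$. The laws with $v(\pi)=0$ form a polytope $\Pi$.

**Lemma 1.** *Let $Q$ be $(\epsilon',\delta)$-private, and let $U$ be a function of $(S,X_{-j},W_{-j})$. The posterior $\pi$ of $b_j$ given $U$ satisfies $\mathbb E\pi=p$ and $\mathbb Ev(\pi)\le2m(\delta+|e^{\epsilon'}-e^\epsilon|)$.*

**Lemma 2.** *(i) Let $\nu$ be a probability measure on $\Pi$ with mean $p$. There is $V\in\mathcal V$, whose posteriors are vertices of $\Pi$, such that $\int f\,d\nu\le\mathbb E_Vf(\pi^Y)$ for every real convex function $f$ on the probability simplex. In the weak case one can take $V=V^*$.*

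*(ii) Let $\nu_n$ be probability measures on the simplex whose means tend to $p$, with $\int v\,d\nu_n\to0$. There are a subsequence and a channel $V$ as in (i) such that, along the subsequence, $\limsup\int f\,d\nu_n\le\mathbb E_Vf(\pi^Y)$ for all such $f$.*

### 3.2 A release with a cross-table

Given $V\in\mathcal V$, the release $R(V)$ has two steps.

1. Publish $Y_j\sim V(\cdot\mid b_j)$, independently for $j=1,\dots,n$.
2. Publish the event degrees $\sum_jX_{ij}$ and the counts $\#\{j:b_j\ge t,\ Y_j=y\}$ for all $1\le t\le m$ and all $y$. To each of these totals add independent integer noise with mass function proportional to $\exp(-n^{-1/4}|z|)$.

For fixed $Y$, one edge changes one event degree and one count, each by one. So $R(V)$ is $(\epsilon+2n^{-1/4})$-private in the same sense as $V$. The release $R(V^*)$ does not depend on the model, the parameter or the attribute.

For a law $\pi$ on $\{0,\dots,m\}$, define

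$$D(\pi)=\sum_b\pi_b\dot\kappa_b,\qquad C(\pi)=\sum_b\pi_b\Sigma_b,\qquad F(\pi)=D(\pi)^\top C(\pi)^{-1}D(\pi),$$

$$G(\pi;b,w)=D(\pi)^\top C(\pi)^{-1}(w-\kappa_b).$$

All these functions are Lipschitz on the simplex. For each $z$, the function $z^\top F(\pi)z=\max_u\{2u^\top D(\pi)z-u^\top C(\pi)u\}$ is convex in $\pi$. The information matrix associated with $V$ is

$$I(V)=I_X+\mathbb E_VF(\pi^Y), \tag{2}$$

and the associated score is

$$\Delta_n=n^{-1/2}\sum_{j=1}^n\big\{g(X_j)+G(\pi^{Y_j};b_j,W_j)\big\}. \tag{3}$$

Each summand is a linear function of $X_j$, plus a function of $(b_j,Y_j)$, plus a function of $(Y_j,W_j)$. The analyst can therefore compute $\Delta_n$ from $R(V)$ and $W$, up to an error $O_p(n^{-1/4})$.

The second term of (2) has the form of the optimal instrumental variable information of Chamberlain (1987). In effect, the table lets the analyst regress $W_j$ on the *true* degree, with the noisy degree as the instrument.

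### 3.3 Optimality properties

The three theorems below hold for either notion of privacy, with the corresponding class $\mathcal V$. The competing mechanisms may use the whole network in any way, and may be designed for the model and the point $\vartheta_0$.

**Theorem 1.** *For all $m$, $n$ and $\epsilon$, and every $\epsilon$-private mechanism, the Fisher information of $(S,W)$ at $\vartheta_0$ satisfies*

$$I_n\preceq nI(V)$$

*for some $V\in\mathcal V$ whose posteriors are vertices of $\Pi$. In the weak case, $I_n\preceq nI(V^*)$.*

A bound on Fisher information does not control general decision problems, because an arbitrary mechanism need not be asymptotically normal. The next theorem does. From here to the end of the section, $m$ and $\epsilon$ are fixed and $n\to\infty$. Write $\mathcal L_h$ for laws under $\vartheta_0+h/\sqrt n$.

**Theorem 2.** *Let $H\subset\mathbb R^k$ be finite.*

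*(i) Suppose $\bar I\succeq I(V)$ for all $V\in\mathcal V$. For every asymptotically $\epsilon$-private sequence of mechanisms, there are Markov kernels $M_n$ such that*

$$\max_{h\in H}\big\|M_n\,\mathcal N(\bar Ih,\bar I)-\mathcal L_h(S,W)\big\|_{TV}\to0.$$

*(ii) For each $V\in\mathcal V$ and each $h$, the law $\mathcal L_h(\Delta_n)$ converges weakly to $\mathcal N(I(V)h,I(V))$.*

In the weak case, Lemma 2 allows $\bar I=I(V^*)$, and the two parts meet. This gives our main conclusion.

**Corollary 1 (Universal efficiency).** *For every model, every $\vartheta_0$, every finite $H$ and every sequence of mechanisms that is asymptotically $\epsilon$-private in the weak sense, there are Markov kernels $M_n'$ such that*

$$\max_{h\in H}\big\|M_n'\,\mathcal L_h(R(V^*),W)-\mathcal L_h(S,W)\big\|_{TV}\to0.$$

Thus any test, estimator or confidence set based on another release can be matched using $R(V^*)$. Suppose $I(V^*)$ is invertible. By the minimax theorem for Gaussian shifts (van der Vaart, 1998, Chapter 8), the local asymptotic minimax risk over all mechanisms and estimators is then that of the error law $\mathcal N(0,I(V^*)^{-1})$, for every bounded continuous bowl-shaped loss.

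The posteriors of $V^*$ form a basis of $\mathbb R^{m+1}$, so $I(V^*)$ is invertible whenever the non-private information is. An efficient estimator is obtained from any $\sqrt n$-consistent pilot by one scoring step with (2) and (3). The likelihood of the release is not needed.

We turn to fixed alternatives. Let $P,P'\in\mathcal P$ have conditional laws $K_b,K_b'$, and put

$$\Phi(\pi)=\min\Big\{\sum_b\pi_b\,\mathrm{KL}(\tilde K_b\|K_b'):\ \sum_b\pi_b\tilde K_b=\sum_b\pi_bK_b\Big\},$$

where the $\tilde K_b$ range over laws of the attribute. This function is finite, and it is convex by joint convexity of relative entropy in the variables $\pi_b\tilde K_b$ and $\pi_bK'_b$. Set

$$\mathcal E(V)=\mathrm{KL}(P^X\|P'^X)+\mathbb E_V\Phi(\pi^Y).$$

**Theorem 3.** *Consider all asymptotically $\epsilon$-private sequences and all tests based on $(S,W)$ that accept with probability tending to one under $P$. The largest possible value of $\liminf-n^{-1}\log P'(\text{accept})$ is $\max_{V\in\mathcal V}\mathcal E(V)$. It is attained by $R(V)$ for a maximizing $V$, with the noise in step 2 clipped to $[-\sqrt n,\sqrt n]$. In the weak case, $V^*$ is a maximizer for every pair $P,P'$.*

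The clipping costs $\delta_n=O(\exp(-n^{1/4}))$. The exponent has the form of Han's (1987) lower bound. Under communication constraints that bound can be improved (see Han and Amari, 1998), whereas under privacy it is exact.

Step 2 can matter by an arbitrarily large factor. If $P^X$ is known, the information in one pair $(Y_j,W_j)$ is obtained from (2) by replacing $C(\pi^Y)$ with $C(\pi^Y)+\mathrm{Var}(\kappa_b\mid Y)$. For example, take $m=1$, $p_1=1/2$, $\kappa_0=t$ and $\kappa_1=1-\vartheta$. At $\vartheta=t$, the noisy actor degrees alone carry information at most $1/\lambda$ per actor. In contrast, $I(V^*)=1/\{2(1+\lambda)t(1-t)\}$, which diverges as $t\to0$.

## 4. Weak versus standard privacy

Under standard privacy and with $k=1$, Theorem 2 shows that the exact information bound is $\max_{V\in\mathcal V}I(V)$. By Lemma 2, this is a linear program in the weights of the $2^m$ vertices of $\Pi$. So beyond randomizing the actors separately, a trusted curator need only publish the totals of step 2. The best channel, however, now depends on the analysis.

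**Proposition 1.** *Let $m=2$, fix $P^X$, and let $W_j$ be binary with $\operatorname{logit}\kappa_b=\vartheta_1b+\vartheta_2\mathbf 1\{b=1\}$. Under standard privacy, for any $\epsilon>0$, no channel maximizes both $I(V)_{11}$ and $I(V)_{22}$ at $\vartheta=0$.*

By Theorem 1, the information per actor of every $\epsilon$-private mechanism therefore falls short of one of the two bounds by a fixed amount.

We next measure the gap between the two notions. Let $W_j\in\{0,1\}$ be a fair coin, let $\beta_j=\vartheta(2W_j-1)$, and let $\alpha$ be known. At $\vartheta=0$, denote the mean and variance of $b_j$ by $\mu$ and $\sigma^2$. The non-private information is $n\sigma^2$. Let $e_w$ and $e_s$ be the suprema of $I_n/(n\sigma^2)$ over mechanisms that are $\epsilon$-private in the weak and standard senses.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $m$, $n$, $\alpha$ and $\epsilon$ with $1\le\sigma\le1/\epsilon$,*

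$$c_1\,\epsilon\sigma\le e_w\le c_2\,\epsilon\sigma,\qquad\tfrac13(\epsilon\sigma)^2\le e_s\le3(\epsilon\sigma)^2.$$

*The value $e_w$ is attained exactly by applying $V^*$ to each actor degree.*

Hence $e_w\asymp\sqrt{e_s}$ for networks of any shape. The gain cannot be seen through moment equations that are linear in $b_j+Z_j$. Their efficiency is at most $\sigma^2/(\sigma^2+\mathrm{Var}\,Z)\le2(\epsilon\sigma)^2$, which is the order available under standard privacy. The additional information comes from the few actors whose noise happens to be small, and the nonlinear weights in (3) extract it.

## 5. Discussion

We have shown that non-negative Laplace noise, supplemented by a few totals, is an optimal general-purpose release under weak privacy. Universality comes from the fact that $\Pi$ is a simplex in the weak case. The gain in Theorem 4 has a price: weak privacy limits evidence that an edge is present, but $Y_j$ is a certain upper bound on $b_j$.

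The network structure enters Theorems 1–3 only through Lemma 1 and the choice of totals. Replace $b_j$ by the whole record $X_j$, the class $\mathcal V$ by the locally private channels, and the totals by the table of $(X_j,Y_j)$. The same proofs then give the exact bounds under ordinary record-level differential privacy, for any positive model on finite alphabets.

Theorems 1 and 4 hold for all $m$ and $n$, but Theorems 2 and 3 keep $m$ fixed. We have also assumed i.i.d. actors and categorical attributes. If both modes are large and both carry outside attributes, the budget must be shared between them, and we have not determined the optimal trade-off.

## Appendix A.

### A.1 Proof of Lemma 1

Independent Bernoulli variables conditioned on their sum are stochastically increasing in that sum (Efron, 1965). By Strassen's (1965) theorem, the laws of $X_j$ given $b_j=b$ and given $b_j=b+1$ can be coupled so that the second vector is the first plus one edge.

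The variables $(X_{-j},W_{-j})$ are independent of $X_j$. Fix them, apply Definition 1 along the coupling, and average. This gives

$$\mathbb P(U\in A\mid b_j=b+1)\le e^{\epsilon'}\mathbb P(U\in A\mid b_j=b)+\delta.$$

Now $\ell_b$ is the density of the law of $U$ given $b_j=b$ with respect to the law of $U$. Hence $\mathbb E\ell_b=1$ and $\mathbb E(\ell_{b+1}-e^{\epsilon'}\ell_b)_+\le\delta$. The reverse terms in the standard case are treated in the same way. Replacing $\epsilon'$ by $\epsilon$ and summing proves the lemma. ∎

### A.2 Proof of Lemma 2

(i) Using a triangulation of $\Pi$ by its vertices, replace each point by a random vertex with that point as its mean. This produces a measure $\nu'$ on the vertices $\pi^y$ with mean $p$, and $\int f\,d\nu\le\int f\,d\nu'$ by Jensen's inequality. The channel $V(y\mid b)=\nu'(\pi^y)\pi^y_b/p_b$ lies in $\mathcal V$, and its posterior has law $\nu'$.

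In the weak case, the cone over $\Pi$ is defined by the $m+1$ linearly independent inequalities $\ell_m\ge0$ and $\ell_b\ge\lambda\ell_{b+1}$. Its extreme rays are

$$\ell_b=\lambda^{y-b}\mathbf 1\{b\le y\},\qquad y=0,\dots,m.$$

Thus $\Pi$ is a simplex whose vertices are the posteriors of $V^*$. Only one measure on these vertices has mean $p$, so $V=V^*$.

(ii) Take a weakly convergent subsequence. Its limit has mean $p$ and is supported on $\Pi$, since $v$ is continuous. A real convex function on a simplex is bounded and upper semicontinuous (Rockafellar, 1970, Theorem 10.2). The claim follows from (i) and the portmanteau theorem. ∎

### A.3 Proof of Theorem 1

Let $\psi_j$ be the score of $W_j$ given $b_j$. The score of $(S,W)$ is

$$\mathbb E\Big[\sum_j\{g(X_j)+\psi_j\}\;\Big|\;S,W\Big]. \tag{4}$$

Put $U_j=(S,X_{-j})$, let $\pi_j$ be the posterior of $b_j$ given $U_j$, and let $G_j=G(\pi_j;b_j,W_j)$.

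Given $(U_j,b_j)$, the attribute $W_j$ has law $K_{b_j}$. Therefore $\psi_j$ and $G_j$ both have mean zero given $U_j$, and

$$\mathbb E[\psi_jW_j^\top\mid U_j]=D(\pi_j)^\top=\mathbb E[G_jW_j^\top\mid U_j].$$

Every function of $W_j$ is affine, so $\mathbb E[\psi_j-G_j\mid U_j,W_j]=0$. Given $X_{-j}$, the vector $W_{-j}$ is independent of $(S,X_j,W_j)$, so we may add it to the conditioning. It follows that $\mathbb E[\psi_j-G_j\mid S,W]=0$, and we may replace each $\psi_j$ by $G_j$ in (4).

Given $(X,S)$, the $G_j$ are independent and centered. All cross terms therefore vanish, and

$$I_n\preceq\mathrm{Cov}\Big(\sum_j\{g(X_j)+G_j\}\Big)=nI_X+\sum_j\mathbb EF(\pi_j).$$

By Lemma 1, the average of the laws of the $\pi_j$ is supported on $\Pi$ and has mean $p$. Apply Lemma 2(i) to the convex functions $z^\top Fz$. ∎

### A.4 Proofs for Theorem 2 and Corollary 1

For part (ii), the summands in (3) are i.i.d., bounded and centered, with covariance $I(V)$. Their covariance with the full score $g(X_j)+\psi_j$ is also $I(V)$. Le Cam's third lemma gives the claim.

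For part (i), we approximate the law of $(S,W)$ by a marginal of an asymptotically normal experiment. Assume $0\in H$. Write $\mathbb P_h$ for the joint law of $(X,S,W)$ under $\vartheta_0+h/\sqrt n$, and $K_b^h,\kappa_b^h$ for the corresponding conditional laws and means. Constants may depend on $m$, $\epsilon$, $H$ and the model, but not on $n$ or the mechanism.

**Step 1: revealing a few actors stabilizes the posteriors.** For a partition $(A,B,T)$ of the actors, let $O=(S,X_{A\cup T},W_{B\cup T})$. Let $\mathrm{MI}$ denote mutual information under $\mathbb P_0$. Define $\Psi(a,t)$ as the average of

$$\sum_{h\in H}\mathrm{KL}\big(\mathcal L_h(O)\,\|\,\mathcal L_0(O)\big)+\mathrm{MI}(b_j;O)$$

over partitions with $|A|=a$ and $|T|=t$, and over $j\in B$. The full-data divergences are bounded and $\mathrm{MI}(b_j;O)\le\log(m+1)$. Hence $0\le\Psi\le c$ for a constant $c$.

Moving an actor $l$ from $B$ to $T$ adds $X_l$ to $O$. Let $a+t\le n-2$. By the chain rule and symmetry, $\Psi(a,t+1)-\Psi(a,t)$ is the average, over partitions and distinct $j,l\in B$, of

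$$\sum_{h\in H}\mathbb E_h\mathrm{KL}\big(\mathcal L_h(X_j\mid O)\,\|\,\mathcal L_0(X_j\mid O)\big)+\mathrm{MI}(b_j;X_l\mid O).$$

These increments are non-negative, and their sum over $a$ and $t$ is at most $cn$. So for some $t\le\sqrt n$, their sum over $a$ is at most $c\sqrt n$.

Put $N=n-t$, $T=\{N+1,\dots,n\}$ and

$$U_j=(S,X_T,W_T,X_1,\dots,X_{j-1},W_{j+1},\dots,W_N),\qquad j\le N.$$

For $A=\{1,\dots,j-1\}$ and $B=\{j,\dots,N\}$ we have $O=(U_j,W_j)$. Averaging over all orderings of the actors shows that, in some ordering,

$$\sum_{j<N}\Big\{\sum_{h\in H}\mathbb E_h\mathrm{KL}\big(\mathcal L_h(X_j\mid U_j,W_j)\,\|\,\mathcal L_0(X_j\mid U_j,W_j)\big)+\frac1{N-j}\sum_{l=j+1}^N\mathrm{MI}(b_j;X_l\mid U_j,W_j)\Big\}\le c\sqrt n. \tag{5}$$

Fix this ordering. Let $\pi_j^h$ be the posterior of $b_j$ given $U_j$ under $\mathbb P_h$, and write $\pi_j=\pi_j^0$. For $j<l\le N$, let $\pi_j^{(l)}$ be the posterior under $\mathbb P_0$ when $W_l$ is deleted from $U_j$.

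Deleting $W_l$ from the conditioning amounts to dividing a joint posterior that includes $b_l$ by $K^h_{b_l}(W_l)$ and renormalizing. These weights are bounded below, so the operation is Lipschitz in the posterior and in the weights. Also $K_b^h-K_b=O(n^{-1/2})$. Deleting $W_j$ in the first term of (5) and using Pinsker's inequality, we obtain

$$\sum_{j\le N}\mathbb E_h\|\pi_j^h-\pi_j\|^2=O(\sqrt n). \tag{6}$$

Next let $\rho$ be the $\mathbb P_0$-posterior of $(b_j,b_l)$ given $(U_j,W_j)$. Both $\pi_j$ and $\pi_j^{(l)}$ are Lipschitz functions of $\rho$, and these functions agree on product laws. By Pinsker's inequality, $\mathbb E_0\|\pi_j-\pi_j^{(l)}\|$ is at most a constant times $\mathrm{MI}(b_j;X_l\mid U_j,W_j)^{1/2}$. Then (5) and the Cauchy–Schwarz inequality give

$$\sum_{j<l\le N}\mathbb E_0\|\pi_j-\pi_j^{(l)}\|=O(n^{7/4}). \tag{7}$$

**Step 2: a surrogate experiment.** Define

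$$\tilde K^h(w\mid b,\pi)=K_b(w)\Big\{1+(w-\kappa_b)^\top C(\pi)^{-1}\sum_{b'}\pi_{b'}(\kappa^h_{b'}-\kappa_{b'})\Big\}.$$

For large $n$, this is a probability mass function bounded away from zero. It is Lipschitz in $\pi$ with constant $O(n^{-1/2})$. The law of the attribute is determined by its mean, and comparing means gives

$$\sum_b\pi_b\tilde K^h(\cdot\mid b,\pi)=\sum_b\pi_bK_b^h. \tag{8}$$

Define a law $\hat{\mathbb P}_h$ as follows. Draw $(X,S,W_T)$ as under $\mathbb P_h$. Then, for $j=N,N-1,\dots,1$, draw $W_j$ from $\tilde K^h(\cdot\mid b_j,\pi_j)$. Here $\pi_j$ is the function of $U_j$ defined above, which does not depend on $h$. Note that $\hat{\mathbb P}_0=\mathbb P_0$.

Let $\Omega_j=(S,X_T,W_T,X_1,\dots,X_j,W_{j+1},\dots,W_N)$, so that

$$\Omega_j=(U_j,X_j),\qquad\Omega_{j-1}=(U_j,W_j).$$

By (8), the $\mathbb P_h$-law of $\Omega_{j-1}$ is obtained from that of $\Omega_j$ by drawing $W_j$ from $\tilde K^h(\cdot\mid b_j,\pi_j^h)$ and discarding $X_j$. The same is true of $\hat{\mathbb P}_h$, with $\pi_j$ in place of $\pi_j^h$.

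Let $d_j$ be the relative entropy of the $\mathbb P_h$-law of $\Omega_j$ with respect to its $\hat{\mathbb P}_h$-law. The chain rule and data processing give

$$d_{j-1}\le d_j+\mathbb E_h\mathrm{KL}\big(\tilde K^h(\cdot\mid b_j,\pi_j^h)\,\|\,\tilde K^h(\cdot\mid b_j,\pi_j)\big)\le d_j+O(n^{-1})\,\mathbb E_h\|\pi_j^h-\pi_j\|^2.$$

Since $d_N=0$, (6) yields $d_0=O(n^{-1/2})$. As $\Omega_0$ contains $(S,W)$, the laws of $(S,W)$ under $\mathbb P_h$ and $\hat{\mathbb P}_h$ differ by $O(n^{-1/4})$ in total variation.

**Step 3: the information in the surrogate.** Work under $\mathbb P_0$. For a real function $f(\pi,b)$ that is Lipschitz in $\pi$, put

$$\xi_j=f(\pi_j,b_j)-\sum_b\pi_{j,b}f(\pi_j,b).$$

Then $\mathbb E_0[\xi_j\mid U_j]=0$. For $j<l$, define $\xi_j^{(l)}$ in the same way from $\pi_j^{(l)}$. It is a function of $U_l$ and $W_{j+1},\dots,W_{l-1}$. Given $U_l$, these attributes are independent of $b_l$. Hence $\mathbb E_0\xi_j^{(l)}\xi_l=0$, and (7) gives

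$$\mathbb E_0\Big(\sum_{j\le N}\xi_j\Big)^2=O(n^{7/4}). \tag{9}$$

Let $\nu_n$ be the empirical measure of $\pi_1,\dots,\pi_N$. Taking $f$ to be the indicator of each degree value in (9), and using the law of large numbers for the $b_j$, shows that the mean of $\nu_n$ tends to $p$ in probability. By Lemma 1, $\int v\,d\nu_n\to0$ in probability.

Let $\Gamma(\pi,b)$ be the covariance of $G(\pi;b,W_j)$ when $W_j\sim K_b$. Then $\sum_b\pi_b\Gamma(\pi,b)=F(\pi)$, so (9) also gives

$$J_n:=\frac1n\sum_{j\le N}\Gamma(\pi_j,b_j)=\int F\,d\nu_n+o_p(1).$$

Put $\bar J=\bar I-I_X$. For each $\eta>0$, every measure $\nu$ with mean close enough to $p$ and $\int v\,d\nu$ small enough satisfies $\int F\,d\nu\preceq\bar J+\eta\,\mathrm{Id}$. Otherwise a sequence of counterexamples would contradict Lemma 2(ii). Let $\Lambda_n$ be the positive part of the symmetric matrix $\bar J-J_n$. We conclude that

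$$J_n+\Lambda_n\to\bar J\quad\text{in probability}. \tag{10}$$

**Step 4: asymptotic normality.** Enlarge the surrogate by one observation $\zeta$, whose conditional law under $h$ is $\mathcal N(\Lambda_nh,\Lambda_n)$. Put $G_j=G(\pi_j;b_j,W_j)$.

The likelihood ratio of the enlarged experiment does not involve $Q$. The factor for $W_T$ tends to one in probability, since $|T|\le\sqrt n$. The factor for $W_j$, $j\le N$, is $1+n^{-1/2}h^\top G_j+O(n^{-1})$. Taken in decreasing order of $j$, the $G_j$ are bounded martingale differences with conditional covariances $\Gamma(\pi_j,b_j)$. By a Taylor expansion and (10), the log-likelihood ratio under $\mathbb P_0$ equals

$$h^\top\Xi_n-\tfrac12h^\top\bar Ih+o_p(1),\qquad\Xi_n=n^{-1/2}\Big(\sum_{j\le n}g(X_j)+\sum_{j\le N}G_j\Big)+\zeta.$$

Reveal $X_1,\dots,X_n$, then $(S,W_T)$, then $W_N,\dots,W_1$, and finally $\zeta$ as a sum of $n$ conditionally i.i.d. Gaussian pieces. This exhibits $\Xi_n$ as a martingale that satisfies the Lindeberg condition, with predictable covariance $I_X+J_n+\Lambda_n\to\bar I$. By the martingale central limit theorem, $\Xi_n\Rightarrow\mathcal N(0,\bar I)$.

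The likelihood ratios therefore converge jointly in law to those of the experiment $\{\mathcal N(\bar Ih,\bar I):h\in H\}$. For a finite parameter set, such convergence implies convergence in Le Cam distance (Le Cam and Yang, 2000, Chapters 2–3). So there are Markov kernels from the Gaussian experiment to the enlarged surrogate with vanishing total variation error. Keeping only $(S,W)$ and using Step 2 proves part (i). ∎

**Proof of Corollary 1.** Compute $\Delta_n$ from $R(V^*)$ and $W$, and project it onto the range of $I(V^*)$. Add independent Gaussian noise on that range, with variance tending to zero sufficiently slowly. This turns the weak convergence in part (ii) into convergence in total variation for all $h\in H$. Compose with the kernels of part (i) for $\bar I=I(V^*)$. ∎

### A.5 Proof of Theorem 3

By Lemma 2(i), the maximum over $\mathcal V$ exists, and in the weak case it is attained at $V^*$.

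*Upper bound.* Define $U_j$ and $\Omega_j$ as in Section A.4, with $T$ empty. Let $\pi_j$ be the posterior of $b_j$ given $U_j$ under $P$, and let $d_j$ be the relative entropy of the $P$-law of $\Omega_j$ with respect to its $P'$-law.

Under $P$, the law of $\Omega_{j-1}$ is obtained from that of $\Omega_j$ by drawing $W_j$ from the minimizer $\tilde K_{b_j}$ in $\Phi(\pi_j)$ and discarding $X_j$. Under $P'$, it is obtained by drawing $W_j$ from $K'_{b_j}$. Hence $d_{j-1}\le d_j+\mathbb E_P\Phi(\pi_j)$. Since $d_n=n\,\mathrm{KL}(P^X\|P'^X)$, Lemmas 1 and 2(ii) give

$$\limsup d_0/n\le\max_{V\in\mathcal V}\mathcal E(V).$$

By data processing, $d_0\ge-P(\text{accept})\log P'(\text{accept})-\log2$, which proves the bound.

*Attainment.* From the clipped release, the analyst knows three quantities to within $O(n^{-1/2})$: the empirical mean of $X_j$, the empirical law of $(b_j,Y_j)$, and the empirical law of $(Y_j,W_j)$. Accept when all three are within $n^{-1/3}$ of their population values under $P$. Under $P$, the acceptance probability tends to one.

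By Sanov's theorem and compactness, the exponent under $P'$ is at least $\min\mathrm{KL}(\tilde P\,\|\,P'\otimes V)$. The minimum is over laws $\tilde P$ of $(X_j,Y_j,W_j)$ that agree with $P\otimes V$ on those three quantities. For such a law, the chain rule and convexity give

$$\mathrm{KL}(\tilde P\,\|\,P'\otimes V)\ge\mathrm{KL}(\tilde P^X\|P'^X)+\mathbb E_{\tilde P}\,\mathrm{KL}\big(\tilde P(W_j\in\cdot\mid b_j,Y_j)\,\|\,K'_{b_j}\big).$$

The first term is at least $\mathbb E_{\tilde P}\log(P^X/P'^X)$. This equals $\mathrm{KL}(P^X\|P'^X)$, because the logarithm is a linear function of $x$ plus a function of the degree. For each $y$, the conditional laws in the second term are feasible for $\Phi(\pi^y)$. The sum is therefore at least $\mathcal E(V)$. ∎

### A.6 Proof of Proposition 1

By Lemma 2(i), it suffices to consider channels whose posteriors are vertices. Such a channel has $V(y\mid\cdot)=q_y\,(s_y,1,t_y)$, where $q$ is a law of $(s,t)$ on $\{\lambda,1/\lambda\}^2$ with $\mathbb Es=\mathbb Et=1$. Thus $q$ ranges over the couplings of two fixed nondegenerate marginals.

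Let $f(b)=b$ or $f(b)=\mathbf 1\{b=1\}$. The corresponding diagonal entry of $I(V)$ is $\mathbb E_q\phi(s,t)/4$, where

$$\phi(s,t)=\frac{\{p_0f(0)s+p_1f(1)+p_2f(2)t\}^2}{p_0s+p_1+p_2t}.$$

With $\bar f$ the posterior mean of $f$, differentiation gives

$$\partial_s\partial_t\phi=\frac{2p_0p_2\{f(0)-\bar f\}\{f(2)-\bar f\}}{p_0s+p_1+p_2t}.$$

This is strictly negative for the first choice of $f$ and strictly positive for the second. The unique maximizers are therefore the antitone coupling and the comonotone coupling, which differ. ∎

### A.7 Proof of Theorem 4

Here $I_X=0$, $\Sigma_b=1/4$ and $\dot\kappa_b=(b-\mu)/2$, so $F(\pi)=(\mathbb E_\pi b-\mu)^2$. For any channel, one pair $(Y_j,W_j)$ has information $\mathrm{Var}\,\mathbb E(b\mid Y)$. Theorem 1 then shows that $\sigma^2e_w=\mathrm{Var}\,\mathbb E(b\mid Y)$ under $V^*$.

Let $\mu_t$ and $\sigma_t^2$ be the mean and variance of the tilted law proportional to $p_be^{tb}$. Since $b$ is a sum of independent Bernoulli variables, $d\mu_t/dt=\sigma_t^2\le e^{|t|}\sigma^2$. Also $\mathbb E(b-\mu)^4\le3\sigma^4+\sigma^2\le4\sigma^4$. The assumptions imply $\epsilon\le1$.

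*Standard privacy.* Every $\pi\in\Pi$ lies between the tilts by $-\epsilon$ and $\epsilon$ in likelihood ratio order. Hence $|\mathbb E_\pi b-\mu|\le(e^\epsilon-1)\sigma^2$, and Theorem 1 gives $e_s\le3(\epsilon\sigma)^2$. Symmetric discrete Laplace noise has variance at most $2/\epsilon^2$. Comparing with the best linear predictor of $b$ gives $e_s\ge\sigma^2/(\sigma^2+2/\epsilon^2)\ge(\epsilon\sigma)^2/3$.

*Weak privacy, lower bound.* Let $L=(\mu-b)_+$ and $a=\mathbb EL=\mathbb E|b-\mu|/2$. Hölder's inequality and the fourth moment bound give $\sigma/4\le a\le\sigma/2$.

Let $A=\{Y\le\mu\}$. This event is impossible when $b>\mu$. Otherwise,

$$\frac{\epsilon L}{1+\epsilon L}\le1-e^{-\epsilon L}\le\mathbb P(A\mid b)\le\epsilon(L+1).$$

By the Cauchy–Schwarz inequality and the convexity of $x^2/(1+\epsilon x)$,

$$\mathrm{Var}\,\mathbb E(b\mid Y)\ge\frac{\{\mathbb E(\mu-b)\mathbf 1_A\}^2}{\mathbb P(A)}\ge\frac{\epsilon a^4}{(1+\epsilon a)^2(a+1)}\ge\frac{\epsilon\sigma^3}{720}.$$

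*Weak privacy, upper bound.* We bound the larger quantity $\mathbb E\{\mathbb E(b\mid Y)-\mu_\epsilon\}^2$. The posterior $\pi^y$ is the tilt by $\epsilon$ conditioned on $b\le y$, so the output $y=m$ contributes nothing. For $y<m$ we have $\mathbb P(Y=y\mid b)\le\epsilon\mathbf 1\{b\le y\}$. Note that $|\mu_\epsilon-\mu|\le2\sigma$ and $\sigma_\epsilon\le2\sigma$.

Put $y_1=\mu_\epsilon+4\sigma$. By Jensen's inequality, the outputs $y\le y_1$ contribute at most

$$\epsilon\,\mathbb E\big[(b-\mu_\epsilon)^2(|y_1-b|+1)\big]=O(\epsilon\sigma^3).$$

For $y>y_1$, Chebyshev's inequality shows that the tilted law gives $\{b\le y\}$ probability at least $3/4$. Hence

$$|\mathbb E(b\mid Y=y)-\mu_\epsilon|\le\frac{4\sigma_\epsilon^2}{3(y-\mu_\epsilon)}.$$

These outputs contribute $O\big(\epsilon\sigma^4\sum_{y>y_1}(y-\mu_\epsilon)^{-2}\big)=O(\epsilon\sigma^3)$. All constants are absolute. ∎
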